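\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\bA}{\mathbf A}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Exponents of stable sampling for time-space signals in reproducing
kernel subspaces of mixed Lebesgue spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} Jiang and Sun recover time-space signals in a reproducing
kernel subspace of $L^{p,q}$ under a density condition that does not involve
$(p,q)$. For $1<p,q<\infty$, we determine how the optimal condition on the
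sensors can depend on the exponents. First, the sets of pairs $(p,q)$ at which
a sensor set can be stable are exactly the open sets. Polynomial localization
of the kernel in time removes the dependence on $p$. Localization in space does
not remove the dependence on $q$. It carries stability from $(p,q)$ to $(p,r)$
for $r=p$ and for $p<r<q$, and imposes no other restriction. If the kernel is
also shift-invariant in space and the sensors form the integer lattice, exactly
the values $r=2$ and $\min(p,q)<r<2$ are added. Then, for general,
time-localized and space-localized kernels, we characterize the critical sensor
densities that are bounded away from zero. In particular, every upper
semicontinuous function of $(p,q)$ between two positive constants is the
critical density of some kernel.

\textbf{Keywords:} mixed Lebesgue space; reproducing kernel subspace; stable
sampling; critical density; time encoding machine

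{\bf MR(2000) Subject Classification:} 94A20, 46E22, 46B09.

\section{Introduction}

A signal $f(x,y)$ that depends on time $x\in\R$ and position $y\in\R^d$ may
have different integrability in the two variables. The mixed Lebesgue space
$L^{p,q}(\R^{d+1})$ of \cite{bp} expresses this through the norm
\[
\|f\|_{p,q}=\big\|\|f(x,y)\|_{L^q_y}\big\|_{L^p_x}.
\]
We use the same notation on other products of two measure spaces. Functions are
real-valued, and $(p,q)\in\Pi:=(1,\infty)^2$ unless we say otherwise.

Sampling in the range of an idempotent integral operator on $L^p$ was studied
by Nashed and Sun \cite{ns}. Jiang and Sun \cite{js} introduced the
corresponding subspaces of $L^{p,q}$; random sampling in them is treated in
\cite{gps}. In \cite{js}, sensors are placed on a set $\Gamma\subset\R^d$, and
each sensor runs a time encoding machine (TEM) in the sense of \cite{gv,lt}.
For crossing machines, the signal is recovered if
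\begin{equation}\label{js}
\|K\|_\W\,\|\omega_{\sqrt{\delta^2+\delta'^2}}(K)\|_\W<1
\end{equation}
\cite[Theorem 4.3]{js}. Here $K$ is the kernel, $\delta$ bounds the time
between firings, $\delta'$ is the gap of $\Gamma$, and the notation is recalled
in section 2. The exponents do not appear in \eqref{js}. We ask whether this
can remain true of a necessary and sufficient condition.

With one exponent, the answer is governed by off-diagonal decay. A matrix with
polynomial decay is bounded below on every $\ell^p$ or on none
\cite{abk,ss,t2}. Examples of Tessera \cite{t1} and Kalton
\cite[\S1.4]{t2} show that this fails without decay. These are the earlier
results closest to ours. Necessary densities for localized Hilbert spaces are
given in \cite{fghkr}, and mixed-norm spaces of analytic functions are
considered in \cite{ft,nl}.

In this paper, we describe all possible sets of stable exponents for four
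classes of kernels, the fourth only for the sensor set $\Z^d$
(Theorem \ref{A}). For the first three classes we also describe all critical
sensor densities with positive infimum (Theorem \ref{B}). Time and space behave
differently. Decay in time eliminates $p$, as the one-exponent theory suggests.
Decay in space, even finite range, gives only a one-sided extrapolation in $q$.
For instance, one sensor per unit volume may suffice for every pair except
$(4,3)$, while that pair requires any prescribed larger density. For the
kernels of Theorem \ref{B}, condition \eqref{js} gives the supremum of the
critical densities up to a factor depending only on $d$.

Several of our tools are borrowed. Commutators with slowly varying functions
are used in \cite{abk,ss,t2}. Transferring inequalities by stable random
variables goes back to Marcinkiewicz and Zygmund \cite{mz}; for copies of
$\ell^r$ in $L^p(L^q)$ see Raynaud \cite{r}. The two dilations in section 4 are
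versions of Kalton's example. Detecting $\ell^r$ by approximate eigenvectors of
a doubling operator is an idea from the proof of Krivine's theorem in \cite{l}.

The rest of the paper has four sections. Section 2 states the two main theorems
and relates stability to time encoding. Section 3 proves that their conditions
are necessary. Section 4 builds discrete operators that lose stability at
prescribed exponents, and section 5 turns these operators into kernels.

\section{Stable sensor sets in $L^{p,q}(\R^{d+1})$}

In this section, we fix the setting and state the results. Write $X=(x,y)$ and
$X'=(s,t)$. Following \cite{js}, put
\[
\|K_0\|_{\W^0}=\max\Big\{\sup_a\|K_0(a,\cdot)\|_{L^1},\
\sup_b\|K_0(\cdot,b)\|_{L^1}\Big\},\qquad
\|K\|_\W=\big\|\|K(x,y;s,t)\|_{\W^0_{y,t}}\big\|_{\W^0_{x,s}},
\]
\[
\omega_\delta(K)(X,X')=\sup_{|h|,|h'|\le\delta}|K(X+h,X'+h')-K(X,X')|.
\]
The $\W$-norm is invariant under transposition, is submultiplicative, and
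bounds the operator norm on $L^{p,q}$ for $1\le p,q\le\infty$. See
\cite[Lemma 2.3 and the proof of Theorem 2.4]{js}; the arguments apply to any
$\sigma$-finite measure spaces.

A continuous kernel $K$ is \emph{admissible} if $\|K\|_\W<\infty$,
$\lim_{\delta\to0}\|\omega_\delta(K)\|_\W=0$, and its integral operator $T$
satisfies $T^2=T$. These are the assumptions of \cite{js}. The signal space is
$V^{p,q}=TL^{p,q}$. A sensor set $\Gamma\subset\R^d$ is always assumed to have
a bounded number of points in each unit cube. Let
\[
f^\sharp(X)=\sup_{h\in[-1,1]^{d+1}}|f(X+h)|,\qquad
K^\sharp(X,X')=\sup_{h\in[-1,1]^{d+1}}|K(X+h,X')|.
\]
The kernel $K^\sharp$ is bounded by a finite sum of translates in $X$ of
$|K|+\omega_\delta(K)$. Hence
\begin{equation}\label{sh}
\|K^\sharp\|_\W<\infty,\qquad
\|(Tg)^\sharp\|_{p,q}\le\|K^\sharp\|_\W\|g\|_{p,q}.
\end{equation}
For $|x'-x|\le1$, the definition of $f^\sharp$ gives
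\begin{equation}\label{loc}
\sup_y|f(x',y)|+\|f(x',\cdot)\|_{L^q}+\|f(x',\cdot)\|_{\ell^q(\Gamma)}
\le C_\Gamma\|f^\sharp(x,\cdot)\|_{L^q}.
\end{equation}
Thus $\sup|Tg|\le C\|g\|_{p,q}$. The assumption on $\omega_\delta(K)$ makes
$Tg$ continuous for bounded $g$, and so for all $g\in L^{p,q}$. Every
$f\in V^{p,q}$ is therefore bounded and continuous, and $f=Tf$ everywhere.

\begin{Df}
Let $Rf$ be the restriction of $f$ to $\R\times\Gamma$, with counting measure
on $\Gamma$. The set $\Gamma$ is $(p,q)$-stable if
$\|f\|_{p,q}\le C\|Rf\|_{p,q}$ for all $f\in V^{p,q}$. The stability set
$\Sigma(K,\Gamma)$ consists of all such $(p,q)\in\Pi$. The critical density
$D_K(p,q)$ is the infimum, over all $(p,q)$-stable $\Gamma$, of
\[
\liminf_{\rho\to\infty}\ \inf_{y\in\R^d}\ \rho^{-d}\,
\#\big(\Gamma\cap(y+[0,\rho]^d)\big).
\]
\end{Df}

\begin{Df}
Let $\K_0$ be the class of admissible kernels. A kernel $K\in\K_0$ belongs to
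\begin{itemize}
\item[(i)] $\K_1$ (localized in time) if
$\|(1+|x-s|)^\kappa K^\sharp\|_\W<\infty$ for some $\kappa>1$;
\item[(ii)] $\K_2$ (localized in space) if
$\|(1+|y-t|)^\kappa K^\sharp\|_\W<\infty$ for some $\kappa>d$;
\item[(iii)] $\K_3$ if $K\in\K_2$ and $K(x,y+k;s,t+k)=K(x,y;s,t)$ for all
$k\in\Z^d$.
\end{itemize}
\end{Df}

Given $(p,q)\in\Pi$, define the compact sets $J_0=J_1=\{q\}$ and
\[
J_2=\{p,q\}\cup\{r:p<r<q\},\qquad
J_3=J_2\cup\{2\}\cup\{r:\min(p,q)<r<2\}.
\]
Then put
\[
E_i(p,q)=\{p\}\times J_i\quad(i=0,2,3),\qquad E_1(p,q)=(1,\infty)\times\{q\}.
\]

\begin{Tm}\label{A}
Let $i\in\{0,1,2,3\}$ and $\Sigma\subset\Pi$. There exists $K\in\K_i$ with
$\Sigma(K,\Z^d)=\Sigma$ if and only if $\Sigma$ is open and
$E_i(z)\subset\Sigma$ for every $z\in\Sigma$. For $i\le2$, these two properties
hold for $\Sigma(K,\Gamma)$ with any $K\in\K_i$ and any sensor set $\Gamma$.
\end{Tm}

\begin{Tm}\label{B}
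Let $i\in\{0,1,2\}$, and let $D:\Pi\to(0,\infty)$ satisfy $\inf D>0$. There
exists $K\in\K_i$ with $D_K=D$ if and only if $D$ is bounded and upper
semicontinuous, and $D(z')\le D(z)$ whenever $z'\in E_i(z)$. In that case $K$
can be chosen so that
\begin{equation}\label{quant}
\|K\|_\W\le C_d,\qquad \|\omega_\delta(K)\|_\W\le C_d\,\delta\,(\sup D)^{1/d}
\quad\text{if }\ \delta\,(\sup D)^{1/d}\le\tfrac1{12}.
\end{equation}
\end{Tm}

The kernels we construct are smooth and symmetric, so $T$ is the orthogonal
projection onto $V^{2,2}$. They have finite range in time for $i=1$, and in
space for $i=2,3$. Under \eqref{quant}, condition \eqref{js} is met by small
$\delta$ and a lattice of density $C_d'\sup D$. No set of density below
$\sup D$ is stable for all exponents.

\begin{exam}
There is a kernel in $\K_3$ for which $\Z^d$ is stable at every point of $\Pi$
except $(4,3)$. For every $a>1$, there is a kernel in $\K_2$ with $D_K(4,3)=a$
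and $D_K=1$ elsewhere. Neither is possible with $(3,4)$ in place of $(4,3)$:
for $K\in\K_2$, instability at $(3,4)$ forces instability at $(3,q)$ for all
$q>4$.
\end{exam}

We close this section by showing that stability is the relevant notion for time
encoding. A $\delta$-dense firing pattern assigns to each $\gamma\in\Gamma$ an
increasing sequence $(x_n^\gamma)_{n\in\Z}$, unbounded in both directions, with
gaps at most $\delta$. For $x\in[x_n^\gamma,x_{n+1}^\gamma)$, let
$Qf(x,\gamma)=f(x_n^\gamma,\gamma)$ for a crossing TEM. For an
integrate-and-fire TEM with parameter $\alpha\ge0$, let $Qf(x,\gamma)$ be the
mean of $f(u,\gamma)$ over that interval with weight $e^{\alpha u}$. In both
cases $Qf$ is computed from the samples used in \cite{js}.

\begin{Tm}\label{tem}
Let $K$ be admissible.
\begin{itemize}
\item[(i)] If $\Gamma$ is $(p,q)$-stable, there are $\eta,C>0$ such that
$\|f\|_{p,q}\le C\|Qf\|_{p,q}$ for all $f\in V^{p,q}$ and all $\eta$-dense
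patterns.
\item[(ii)] Otherwise there are $f_n\in V^{p,q}$ of norm one such that, for
each $\delta>0$, $\|Qf_n\|_{p,q}\to0$ uniformly over all $\delta$-dense
patterns.
\end{itemize}
\end{Tm}
{\bf Proof}\ Fix $\delta>0$. For $0<\eta\le1$, set
\[
O_\eta f(x,\gamma)=\sup\{|f(x',\gamma)-f(x'',\gamma)|:\ |x'-x|\le\delta,\
|x''-x'|\le\eta\}.
\]
Let $\sigma=\min(p,q)$ and $G(X)=\int|K(X,X')||f(X')|^\sigma dX'$. Since
$f=Tf$, H\"older's inequality gives
\[
O_\eta f(x,\gamma)^\sigma\le2\|\omega_\eta(K)\|_\W^{\sigma-1}
\sup_{|x'-x|\le\delta+1}G(x',\gamma).
\]
The supremum is at most $\sum_{|n|\le\delta+1}G^\sharp(x+n,y)$ for every
$y\in\gamma+[0,1]^d$. Also
$\|G^\sharp\|_{p/\sigma,q/\sigma}\le\|K^\sharp\|_\W\|f\|_{p,q}^\sigma$. Hence
\begin{equation}\label{osc}
\|O_\eta f\|_{p,q}\le C_\delta\|\omega_\eta(K)\|_\W^{1-1/\sigma}\|f\|_{p,q}.
\end{equation}
By the mean value theorem, $Qf(x,\gamma)=f(x',\gamma)$ for some $x'$ in the
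closed firing interval of $x$. For an $\eta$-dense pattern this gives
$|Qf-Rf|\le O_\eta f$, and (i) follows from \eqref{osc}. For a $\delta$-dense
pattern, averaging over $x''\in[x',x'+\eta]$ gives
\[
\|Qf\|_{p,q}\le\|O_\eta f\|_{p,q}+2(\delta+1)\eta^{-1}\|Rf\|_{p,q}.
\]
To get (ii), take $f_n$ of norm one with $\|Rf_n\|_{p,q}\to0$. Let
$n\to\infty$ and then $\eta\to0$. \done

\section{Extrapolation property}

In this section, we prove the necessity parts of Theorems \ref{A} and \ref{B}.

\begin{Tm}\label{nec}
Let $K$ be admissible and $(p,q)\in\Sigma=\Sigma(K,\Gamma)$. Then
\begin{itemize}
\item[(i)] $(p,q)$ is an interior point of $\Sigma$;
\item[(ii)] $E_1(p,q)\subset\Sigma$ if $K\in\K_1$;
\item[(iii)] $E_2(p,q)\subset\Sigma$ if $K\in\K_2$;
\item[(iv)] $E_3(p,q)\subset\Sigma$ if $K\in\K_3$ and $\Gamma=\Z^d$.
\end{itemize}
\end{Tm}

The proof uses Shneiberg's theorem and a weighted sampling inequality.

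\begin{Lm}\label{shn}{\rm(\cite{s}; see \cite[Appendix]{abes})}
Let $(\mathcal X_0,\mathcal X_1)$ and $(\mathcal Y_0,\mathcal Y_1)$ be complex
Banach couples, and let a linear operator $B:\mathcal X_j\to\mathcal Y_j$ have
norm at most $C$ for $j=0,1$. Suppose that
$B:[\mathcal X_0,\mathcal X_1]_\theta\to[\mathcal Y_0,\mathcal Y_1]_\theta$ has
lower bound $c>0$ at $\theta=1/2$. Then it is bounded below for all $\theta$ in
a neighborhood of $1/2$ that depends only on $c$ and $C$.
\end{Lm}

\begin{Lm}\label{wt}
Let $\Gamma$ be $(p,q)$-stable. Suppose that $K\in\K_1$ and $\rho=|x-s|$, or
that $K\in\K_2$ and $\rho=|y-t|$. There are $\varepsilon\in(0,1]$ and $C$ such
that
\[
\|(wf)^\sharp\|_{p,q}\le C\|R(wf)\|_{p,q}
\]
whenever $0\le w(X)\le(1+\varepsilon\rho)^\kappa w(X')$ for all $X,X'$,
$f\in V^{p_1,q_1}$ for some $(p_1,q_1)\in\Pi$, and $wf\in L^{p,q}$.
\end{Lm}
{\bf Proof}\ By convexity,
\[
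|w(X)-w(X')|\le\big((1+\varepsilon\rho)^\kappa-1\big)w(X')
\le\varepsilon(1+\rho)^\kappa w(X').
\]
Put $g=T(wf)\in V^{p,q}$ and $v=wf-g$. Then
$v(X)=\int K(X,X')(w(X)-w(X'))f(X')dX'$. The localization of $K$ gives
$\|v^\sharp\|_{p,q}\le C\varepsilon\|wf\|_{p,q}$, with $C$ independent of
$\varepsilon$. By stability and \eqref{loc},
\[
\|wf\|_{p,q}\le C\|Rg\|_{p,q}+\|v\|_{p,q}
\le C\|R(wf)\|_{p,q}+C\varepsilon\|wf\|_{p,q}.
\]
For small $\varepsilon$ the last term can be absorbed. Finally, \eqref{sh}
gives $\|(wf)^\sharp\|_{p,q}\le\|g^\sharp\|_{p,q}+\|v^\sharp\|_{p,q}
\le C\|wf\|_{p,q}$. \done

\noindent{\bf Proof of Theorem \ref{nec}}\ (i) Regard $Bg=(g-Tg,RTg)$ as a
function on $\R\times(\R^d\sqcup\Gamma)$. By \eqref{sh} and \eqref{loc}, $B$ is
bounded in the mixed norms, uniformly in the exponents. It is bounded below
exactly when $\Gamma$ is stable. As $B$ is real, this is unchanged for complex
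functions. Mixed Lebesgue spaces interpolate isometrically along segments in
the $(1/p,1/q)$-plane \cite[\S5.1]{bl}. Apply Lemma \ref{shn} to every diameter
of a small disc centered at $(1/p,1/q)$.

\smallskip
In the remaining parts, $\beta(h)=(1+\varepsilon|h|)^{-\kappa}$. This function
is summable over $\Z$ in (ii), and over $\Z^d$ in (iii) and (iv). Finite maxima
of nonnegative multiples of its translates are weights as in Lemma \ref{wt}.

\smallskip
\noindent(ii) Let $f\in V^{r,q}$, $F(x)=\|Rf(x,\cdot)\|_{\ell^q}$ and
$\Delta_n=[n,n+1)$. Take $w(x)=\beta(x-n)$. By \eqref{loc},
$\|f(x,\cdot)\|_{L^q}$ is bounded, so $wf\in L^{p,q}$. Lemma \ref{wt} gives
\[
\sup_{x\in\Delta_n}\|f(x,\cdot)\|_{L^q}\le C\|(wf)^\sharp\|_{p,q}
\le C\sum_{m\in\Z}\beta(m-n)\|F\|_{L^p(\Delta_m)}.
\]
By Young's inequality,
$\|f\|_{r,q}\le C\|(\|F\|_{L^p(\Delta_m)})_m\|_{\ell^r}$. If $p\le r$, this is
at most $C\|Rf\|_{r,q}$. If $p>r$, use
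$\|F\|_{L^p(\Delta_m)}\le\|F\|_{L^r(\Delta_m)}^{r/p}
\|F\|_{L^\infty(\Delta_m)}^{1-r/p}$, H\"older's inequality and \eqref{loc} to
get
\[
\|f\|_{r,q}\le C\|Rf\|_{r,q}^{r/p}\|f^\sharp\|_{r,q}^{1-r/p}.
\]
Stability at $(r,q)$ now follows from \eqref{sh}.

\smallskip
\noindent(iii) Let $f\in V^{p,r}$, where for now $r\in(1,\infty)$ is arbitrary.
For $k\in\Z^d$ put $\Delta_k=k+[0,1)^d$ and
\[
a_k(x)=\sup_{y\in\Delta_k}|f(x,y)|,\qquad
b_k(x)=\max_{\gamma\in\Gamma\cap\Delta_k}|f(x,\gamma)|\qquad(\max\emptyset=0).
\]
Take a finite set $Z\subset\Z^d$, numbers $\xi_k\ge0$ that vanish off $Z$, and
$w(y)=\max_k\xi_k\beta(y-k)$. Since $w\in L^q$, we have $wf\in L^{p,q}$ by
\eqref{loc}. On $\Delta_k$ we have $c\xi_k\le w\le C\sum_h\beta(h)\xi_{k-h}$.
So Lemma \ref{wt} yields
\begin{equation}\label{key}
\|(\xi_ka_k)_{k\in Z}\|_{p,q}\le
C\sum_{h\in\Z^d}\beta(h)\|(\xi_kb_{k+h})_{k\in Z}\|_{p,q}.
\end{equation}
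It suffices to deduce $\|(a_k)\|_{p,r}\le C\|(b_k)\|_{p,r}$.

For $r=p$, take $Z=\{k\}$ and $\xi_k=1$, and then the $\ell^p$-norm in $k$.

For $p<r<q$, let $\xi_k$, $k\in Z$, be independent copies of a positive
variable $\xi$ with $\E e^{-u\xi^q}=e^{-u^{r/q}}$ for $u\ge0$. Thus $\xi^q$ is
stable of index $r/q<1$, and $\E\xi^p<\infty$ because $p/q<r/q$. Laplace
transforms show that $\|(\xi_kc_k)_{k\in Z}\|_{\ell^q}$ has the same law as
$\xi\|(c_k)_{k\in Z}\|_{\ell^r}$. Take the $L^p$-norm of \eqref{key} over the
probability space and use Fubini's theorem. This gives
$\|(a_k)_{k\in Z}\|_{p,r}\le C\|(b_k)\|_{p,r}$. Let $Z$ increase to $\Z^d$.

\smallskip
\noindent(iv) Now $b_k(x)=|f(x,k)|$. Let $F=(f_1,\dots,f_N)$ with
$f_j\in V^{p,r}$. We claim that, for $y\in\Delta_0$ and $\sigma\in\{p,q\}$,
\begin{equation}\label{vec}
\|F(\cdot,y)\|_{L^p(\ell^\sigma_N)}\le
C\sum_{h\in\Z^d}\beta(h)\|F(\cdot,h)\|_{L^p(\ell^\sigma_N)},
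\end{equation}
with $C$ independent of $N$. For $\sigma=p$, apply \eqref{key} with $Z=\{0\}$
to each $f_j$ and use Minkowski's inequality. For $\sigma=q$, let
$k_j=(jn,0,\dots,0)$. Apply \eqref{key} with $Z=\{k_1,\dots,k_N\}$ and
$\xi_{k_j}=1$ to $f(x,y)=\sum_jf_j(x,y-k_j)$, which lies in $V^{p,r}$ by
shift-invariance. For almost every $x$, $f_j^\sharp(x,\cdot)\in L^r$, so
$f_j(x,\cdot)$ vanishes at infinity. Hence $f(x,y'+k_j)\to f_j(x,y')$ for every
$y'\in\R^d$ as $n\to\infty$. These functions are dominated by
$C\sum_j\|f_j^\sharp(x,\cdot)\|_{L^r}\in L^p_x$. Dominated convergence in $x$
and $h$ proves \eqref{vec}.

Let $\sigma=\min(p,q)$. By (iii), we may assume that $r=2$ or $\sigma<r<2$.
Independent symmetric $r$-stable variables then span an isometric copy of
$\ell^r$ in $L^\sigma$. Approximate them by simple functions. For each finite
$Z\subset\Z^d$, this gives $N$ and vectors $e_k\in\ell^\sigma_N$ such that
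\[
\|c\|_{\ell^r(Z)}\le\Big\|\sum_{k\in Z}c_ke_k\Big\|\le2\|c\|_{\ell^r(Z)}.
\]
Given $f\in V^{p,r}$, apply \eqref{vec} to $F(x,y)=\sum_{k\in Z}f(x,y+k)e_k$
and let $Z$ increase to $\Z^d$. For $H(x,y)=\|(f(x,y+k))_k\|_{\ell^r}$ on
$\R\times\Delta_0$, we obtain $\|H(\cdot,y)\|_{L^p}\le C\|Rf\|_{p,r}$. Hence
$\|H\|_{p,p}\le C\|Rf\|_{p,r}$. Since $\|f\|_{p,r}=\|H\|_{p,r}$, this suffices
when $r\le p$. When $r>p$, use $H(x,y)\le\|f^\sharp(x,\cdot)\|_{L^r}$ and
H\"older's inequality to get
$\|f\|_{p,r}\le\|H\|_{p,p}^{p/r}\|f^\sharp\|_{p,r}^{1-p/r}$. Then apply
\eqref{sh}. \done

Theorem \ref{nec} contains the necessity part of Theorem \ref{A}. It also gives
the upper semicontinuity and monotonicity required in Theorem \ref{B}. For
boundedness, take $\Gamma=\delta\Z^d$ and compare $f(x,y)$ with $f(x,\gamma)$
for $y\in\gamma+[0,\delta)^d$, as in \cite{js}. This gives
\[
\|f\|_{p,q}\le\delta^{d/q}\|Rf\|_{p,q}
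+\|\omega_{\sqrt d\,\delta}(K)\|_\W\|f\|_{p,q}.
\]
So one small $\delta$ makes $\Gamma$ stable for all exponents, and
$D_K\le\delta^{-d}$.

\section{Discrete models}

In this section, we construct operators whose stability fails only where
Theorem \ref{nec} forces it to fail. A \emph{grid} is a product
$\Omega\times Y$ of countable sets. The time set $\Omega$ carries positive
masses $\mu(\tau)$, and the space set $Y$ carries counting measure. The
$\W$-norm of an operator between grids is that of its kernel with respect to
these measures. We write $\|\cdot\|$ for $\|\cdot\|_{p,q}$.

We shall use two standard facts from probability in Banach spaces.

\begin{Lm}\label{prob}
{\rm(i) \cite[Chapters 6 and 7]{hnvw}} Let $1\le p,q<\infty$, let
$h_l\in L^{p,q}$, and let $\epsilon_l$ be independent random signs. With
constants depending only on $p,q$, the quantity
$(\E\|\sum\epsilon_lh_l\|^p)^{1/p}$ is equivalent to $\|(\sum h_l^2)^{1/2}\|$.
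It lies between constant multiples of the $\ell^{\max(2,p,q)}$-norm and the
$\ell^{\min(2,p,q)}$-norm of $(\|h_l\|)_l$.

{\rm(ii) (Hoffmann-J\o rgensen; apply \cite[Theorem 6.20]{let} after
centering)} For independent random vectors $W_l$ in a separable Banach space
and $1<\sigma<\infty$,
\[
\Big\|\sum W_l\Big\|_{L^\sigma}\le C_\sigma\Big(\Big\|\sum W_l\Big\|_{L^1}
+\Big(\sum\|W_l\|_{L^\sigma}^\sigma\Big)^{1/\sigma}\Big).
\]
\end{Lm}

For each class $i$ and each integer $N\ge1$, we define an operator $U$ on a
grid and a function $u_0$. For $i=2,3$, the time set is a disjoint union of
finite \emph{levels} $\Omega_0,\Omega_1,\dots$. Each level carries the uniform
probability measure, $Ug=0$ on $\Omega_0$, and $u_0$ is supported on
$\Omega_0$.
\begin{itemize}
\item \emph{Dilation} ($i=0,1$). The time set is one point of mass $1$, and
$Y=\{1,2,\dots\}$. Put $Ug(j)=g(\lfloor j/2\rfloor)$, where $g(0)=0$. Let $u_0$
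be the indicator of $\{1\}$.
\item \emph{Thinning} ($i=2$). Let $Y=\{1,\dots,N\}$, let $\Omega_0$ be a
point, and let $\Omega_{k+1}=\Omega_k\times\{0,1\}^Y$. Put
$Ug((\tau,\zeta),j)=\zeta_jg(\tau,j)$, and $u_0=1$ on $\Omega_0\times Y$.
\item \emph{Summation} ($i=3$). Let $Y=\Z^d$, let $\Omega_0\subset\Z^d$ have
$N$ points, and let $\Omega_{k+1}=\Omega_k^2\times\{\pm1\}^2$. Put
$Ug((\tau,\tau',\epsilon,\epsilon'),j)=\epsilon g(\tau,j)+\epsilon'g(\tau',j)$.
Let $u_0(\tau,\cdot)$ be the indicator of $\{\tau\}$ for $\tau\in\Omega_0$.
\end{itemize}
A map $g\mapsto m(\tau,j)g(\pi\tau,j)$ has $\W$-norm at most $1$ if $|m|\le1$
and $\pi$ preserves measure. It follows that $\|U\|_\W\le2$ for $i=2,3$. For
the dilation this bound is immediate. Set
\[
\lambda_2(r)=2^{-1/r},\qquad \lambda_i(r)=2^{1/r}\quad(i\ne2).
\]

\begin{Lm}\label{U}
Fix $i$ and $(p,q)\in\Pi$.
\begin{itemize}
\item[(i)] For each $k$, $\|U^ku_0\|/\|u_0\|\to\lambda_i(q)^k$ as $N\to\infty$.
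\item[(ii)] For $r$ in a compact subset of $[1,\infty]\setminus J_i$, we have
$\|Ug-\lambda_i(r)g\|\ge c\|g\|$, with $c>0$ independent of $r$, $N$ and $g$.
\end{itemize}
\end{Lm}
{\bf Proof}\ For the dilation, $\|Ug\|=2^{1/q}\|g\|$ proves both assertions.
For thinning,
\begin{equation}\label{thin}
\|U^mg\|^p=\sum_\tau\mu(\tau)\,\E\Big(\sum_j\zeta_j|g(\tau,j)|^q\Big)^{p/q},
\end{equation}
where the $\zeta_j\in\{0,1\}$ are independent with mean $2^{-m}$. For
summation, let $g$ be supported on one level and regard it as a random vector
in $\ell^q$. For $m\ge1$, $U^mg$ has the law of
$\sum_{l=1}^{2^m}\epsilon_lg_l$, with independent copies $g_l$ of $g$ and
independent signs $\epsilon_l$.

(i) For thinning, apply the law of large numbers in \eqref{thin}. For
summation, $U^ku_0$ is a signed sum of $2^k$ coordinate vectors. They are
distinct with probability tending to one.

(ii) The lower bound of $U-\lambda$, minimized over $N$, is a $1$-Lipschitz
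function of $\lambda$. So it suffices to treat one value
$\lambda=\lambda_i(r)$. We shall find $0<\lambda_-<\lambda<\lambda_+$ and $C$,
independent of $N$, such that
\begin{equation}\label{gap}
\|U^mg\|\le C\big(\lambda_-^m\|g\|+\lambda_+^{-m}\|U^{2m}g\|\big)
\qquad\text{for all }g\text{ and }m\ge1.
\end{equation}
This is enough. Indeed, for a fixed large $m$ it gives
\[
\|\lambda^{-m}U^mg\|\le\tfrac14\|g\|+\tfrac14\|\lambda^{-2m}U^{2m}g\|.
\]
By telescoping, $\|\lambda^{-k}U^kg-g\|\le C_k\|Ug-\lambda g\|$. Hence
$\|g\|\le\frac12\|g\|+C\|Ug-\lambda g\|$.

Observe also that a two-sided bound $ca^m\|g\|\le\|U^mg\|\le Cb^m\|g\|$, valid
for all $g$ and $m$, implies \eqref{gap} for every $\lambda\notin[a,b]$.

\emph{Thinning.} If $0\le W\le1$ and $\E W=2^{-m}$, then $\E W^{p/q}$ lies
between $2^{-m}$ and $2^{-mp/q}$. By \eqref{thin}, $\|U^mg\|/\|g\|$ lies
between $2^{-m/p}$ and $2^{-m/q}$. Only the case $q<r<p$ remains. Lemma
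\ref{prob}(ii), with $\sigma=p/q$, gives
\[
\|U^mg\|\le C\big(2^{-m/q}\|g\|+2^{-m/p}\|g\|_{p,p}\big).
\]
Since $q<p$, we have $\|U^{2m}g\|\ge\|U^{2m}g\|_{p,p}=2^{-2m/p}\|g\|_{p,p}$.
Thus \eqref{gap} holds with $\lambda_-=2^{-1/q}$ and $\lambda_+=2^{-1/p}$.

\emph{Summation.} The operator $U^m$ sends different levels to different
levels. So we may assume that $g$ is supported on one level, and take
$\ell^p$-norms over the levels afterwards. By Lemma \ref{prob}(i),
\begin{equation}\label{type}
c\,2^{m/\max(2,p,q)}\|g\|\le\|U^mg\|\le C\,2^{m/\min(2,p,q)}\|g\|.
\end{equation}
The set $J_3$ contains $p$, $q$, the interval $[\min(2,p,q),2]$, and all $r$
with $p<r<q$. Therefore two cases remain.

Suppose first that $\sigma:=\max(2,q)<r<p$. Lemma \ref{prob}(ii) gives
\[
\|U^mg\|\le C\big(2^{m/p}\|g\|+\|U^mg\|_{\sigma,q}\big).
\]
Apply \eqref{type} with exponents $(\sigma,q)$ to $U^mg$. As each level is a
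probability space,
\[
\|U^mg\|_{\sigma,q}\le C2^{-m/\sigma}\|U^{2m}g\|_{\sigma,q}
\le C2^{-m/\sigma}\|U^{2m}g\|.
\]
Thus \eqref{gap} holds with $\lambda_-=2^{1/p}$ and $\lambda_+=2^{1/\sigma}$.

Suppose next that $2<r<\sigma:=\min(p,q)$. Put $G(j)=\E g(\cdot,j)^2$ and
\[
s_m=\Big\|\Big(\sum_{l\le2^m}g_l^2\Big)^{1/2}\Big\|,\qquad
t_m=\Big\|\max_{l\le2^m}|g_l|\Big\|.
\]
By Lemma \ref{prob}(i), $s_m$ is equivalent to $\|U^mg\|$. The triangle
inequality in $L^{p/\sigma,q/\sigma}$ gives $t_m\le2^{m/\sigma}\|g\|$. Jensen's
inequality gives $s_{2m}^2\ge2^{2m}\|G\|_{\ell^{q/2}}$. By symmetrization,
Lemma \ref{prob}(i) and H\"older's inequality,
\[
\Big\|\sum_{l\le2^m}(g_l^2-G)\Big\|_{p/2,q/2}
\le C\Big\|\Big(\sum_{l\le2^m}g_l^4\Big)^{1/2}\Big\|_{p/2,q/2}\le Cs_mt_m.
\]
Hence $s_m^2\le2^m\|G\|_{\ell^{q/2}}+Cs_mt_m$. It follows that
\[
s_m\le2^{m/2}\|G\|_{\ell^{q/2}}^{1/2}+Ct_m
\le2^{-m/2}s_{2m}+C2^{m/\sigma}\|g\|.
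\]
This is \eqref{gap} with $\lambda_-=2^{1/\sigma}$ and $\lambda_+=2^{1/2}$.
\done

To detect $p$ as well, we add a dilation in time. Replace $\Omega$ by
$\{0,1,\dots\}\times\Omega$, giving $(\nu,\tau)$ the mass $2^\nu\mu(\tau)$. Let
$U$ act separately for each $\nu$. Put $Sg(\nu,\cdot)=g(\nu-1,\cdot)$, where
$g(-1,\cdot)=0$. Then $\|S\|_\W=2$ and $\|Sg\|=2^{1/p}\|g\|$. For
$z=(p_0,q_0)\in\Pi$ and $i\ne1$, define
\[
Ag=\big(Sg-2^{1/p_0}g,\ Ug-\lambda_i(q_0)g\big).
\]
The two components live on disjoint copies of the time set. For $i=1$, omit
$\nu$ and the first component.

Now restrict $A$ to functions supported where $\nu<n$, and where $j<2^n$ (for
$i=0,1$) or the level is below $n$ (for $i=2,3$). We call the result the
\emph{block} $A=A_{z,n,N}$. It maps functions on a grid $\Omega_A\times Y_A$ to
functions on a grid $\Omega_A'\times Y_A'$. It has the following properties.
\begin{itemize}
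\item $\|A\|_\W\le8$, the sets $\Omega_A,\Omega_A'$ are finite, and
$Y_A\subset Y_A'$.
\item The set $Y_A'$ is finite for $i\le2$, while $Y_A=Y_A'=\Z^d$ for $i=3$.
\item For $i=1$, each time set is one point of mass $1$. For $i=2,3$, the
kernel of $A$ is diagonal in the space variable.
\end{itemize}

\begin{Lm}\label{blk}
Fix $i$ and $(p,q)\in\Pi$.
\begin{itemize}
\item[(i)] Let $F$ be closed in $\Pi$ and disjoint from $E_i(p,q)$. If $i=1$,
assume that $F$ is a union of lines $(1,\infty)\times\{q_0\}$. Then the blocks
with $z\in F$ are uniformly bounded below in $L^{p,q}$.
\item[(ii)] For each $\eta>0$, there are $n$, $N$ and $g\ne0$ such that
$\|A_{z,n,N}\,g\|<\eta\|g\|$ for all $z$ near $(p,q)$.
\end{itemize}
\end{Lm}
{\bf Proof}\ (i) By compactness of $J_i$, there is $\rho>0$ such that each
$z\in F$ satisfies $|p_0-p|\ge\rho$ or $\operatorname{dist}(q_0,J_i)\ge\rho$.
For $i=1$ we can ensure the second alternative. In the first case, use
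$\|Sg-2^{1/p_0}g\|\ge|2^{1/p}-2^{1/p_0}|\,\|g\|$. In the second, use Lemma
\ref{U}(ii) for each $\nu$.

(ii) By continuity in $z$, it suffices to take $z=(p,q)$. Let
$\lambda=\lambda_i(q)$. Given $n$, use Lemma \ref{U}(i) to choose $N$ with
$\frac12\le\lambda^{-k}\|U^ku_0\|/\|u_0\|\le2$ for $k\le n$. Put
$u=\sum_{k<n}\lambda^{-k}U^ku_0$. The summands have disjoint supports in space
($i=0,1$) or in time ($i=2,3$). Hence
\[
\|u\|\ge\tfrac12n^{1/\max(p,q)}\|u_0\|,\qquad
\|Uu-\lambda u\|=\lambda\|\lambda^{-n}U^nu_0-u_0\|\le6\|u_0\|.
\]
For $i=1$, take $g=u$. Otherwise take $g(\nu,\cdot)=2^{-\nu/p}u$ for $\nu<n$.
Then $\|g\|=n^{1/p}\|u\|$. The function $Sg-2^{1/p}g$ is supported at
$\nu=0,n$ and has norm $4^{1/p}\|u\|$. In all cases
$\|Ag\|\le16n^{-1/\max(p,q)}\|g\|$, and we take $n$ large. \done

\section{Kernels with prescribed stability and density}

In the last section, we place the blocks in $\R^{d+1}$. A sensor at an integer
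point will see only the output of a block. The input will be visible only to
additional sensors.

Fix an integer $M\ge2$. Tile $\R^d$ by half-open cubes of side $1/M$ centered
on $M^{-1}\Z^d$, and call them \emph{cells}. Write them as $B_{k,l}=k+B_{0,l}$,
where $k\in\Z^d$ and $0\le l<M^d$. Their centers are $y_{k,l}\in k+[0,1)^d$,
with $y_{k,0}=k$. A \emph{placed block} is a triple $(A,l,\iota)$, where $A$ is
a block, $1\le l<M^d$, and $\iota:Y_A'\to\Z^d$ is injective. For $i=3$ we
require $\iota$ to be the identity. The \emph{input cells} are
$B_{\iota(j),l}$, $j\in Y_A$.

Take a countable family of placed blocks of class $i$. Regard all their input
and output time sets as disjoint. In each block, multiply all masses by one
constant so that the least mass is $1$. This changes neither $\|A\|_\W$ nor the
lower bounds of $A$. Add a further time point $*$ of mass $1$. Assign to the
time points $\tau$ disjoint half-open intervals $\Delta_\tau\subset\R$ of
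length $\mu(\tau)$ and midpoint $x_\tau$. Choose the intervals of each block to
be consecutive. Let $\mathcal G$ be the grid formed by all these time points
and all the indices $e=(k,l)$.

Define an operator $\bA$ on functions $c$ on $\mathcal G$ as follows. For each
placed block, it reads
\[
g(\tau,j)=c(\tau,(\iota(j),l)),\qquad(\tau,j)\in\Omega_A\times Y_A.
\]
It writes $Ag(\tau',j)/16$ at $(\tau',(\iota(j),0))$ for
$(\tau',j)\in\Omega_A'\times Y_A'$. All other values of $\bA c$ are zero.
Different blocks use different times, so $\|\bA\|_\W\le1/2$.

Let $\chi$ be multiplication by the indicator of the points that are read,
together with the points $(*,(k,0))$, $k\in\Z^d$. Then $\bA\chi=\bA$ and
$\chi\bA=0$. Put
\[
\Lambda=\chi+\bA,\qquad P=\Lambda(I+\bA^*\bA)^{-1}\Lambda^*.
\]
The Neumann series gives $\|P\|_\W\le3$. Since
$\Lambda^*\Lambda=(I+\bA^*\bA)\chi$, we have $P\Lambda=\Lambda$. Thus $P$ is a
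symmetric projection onto the range of $\Lambda$ in every
$L^{p,q}(\mathcal G)$.

Fix $\phi\in C_c^\infty(-\frac14,\frac14)$ with $\|\phi\|_{L^2}=1$ and
$\phi(0)\ne0$. Set
\[
\phi_\tau(x)=\phi\Big(\frac{x-x_\tau}{\mu(\tau)}\Big),\qquad
\psi_e(y)=M^{d/2}\phi^{\otimes d}(M(y-y_e)),\qquad
\Psi c=\sum_{\tau,e}c(\tau,e)\,\phi_\tau\otimes\psi_e.
\]
Writing $P$ also for the kernel of $P$, define
\begin{equation}\label{K}
K(x,y;s,t)=\sum_{\tau,e,\tau',e'}P(\tau,e;\tau',e')\,
\phi_\tau(x)\psi_e(y)\phi_{\tau'}(s)\psi_{e'}(t).
\end{equation}

\begin{Lm}\label{real}
The kernel \eqref{K} has the following properties.
\begin{itemize}
\item[(i)] It is smooth and symmetric, and belongs to $\K_i$. Moreover,
$\|K\|_\W\le C_d$, and $\|\omega_\delta(K)\|_\W\le C_dM\delta$ for
$\delta\le1/(4M)$.
\item[(ii)] Suppose that $\Gamma$ is $(p,q)$-stable. Then $\Gamma$ meets every
$B_{k,0}$. The blocks all of whose input cells miss $\Gamma$ are uniformly
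bounded below in $L^{p,q}$.
\item[(iii)] Let $\Z^d\subset\Gamma\subset M^{-1}\Z^d$. Suppose that the blocks
having an input cell that misses $\Gamma$ are uniformly bounded below in
$L^{p,q}$. Then $\Gamma$ is $(p,q)$-stable.
\end{itemize}
\end{Lm}
{\bf Proof}\ (i) The sum is locally finite. Fix a box
$\Delta_\tau\times B_e\times\Delta_{\tau'}\times B_{e'}$. Only one term
contributes on this box, even after each coordinate is moved by up to $1/(4M)$.
So on the box we have
\[
|K|\le C_dM^d|P(\tau,e;\tau',e')|,\qquad
\omega_\delta(K)\le C_dM\delta\,M^d|P(\tau,e;\tau',e')|.
\]
Outside the boxes both functions vanish. The step kernel $M^d|P|$ has
$\W$-norm $\|P\|_\W\le3$, which proves the two bounds. We have $\Psi^*\Psi=I$
and $T=\Psi P\Psi^*$. Hence $T^2=T$, and $K$ is admissible.

For $i=1$, $P$ links distinct times only within a block, so $K=0$ when
$|x-s|>2$. For $i=2,3$, the operators $\bA$ and $P$ link only indices with the
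same $k$, so $K=0$ when $|y-t|>\sqrt d$. For $i=3$, $\chi$ and $\bA$ also
commute with translations of $k$. Together with \eqref{sh}, this gives
$K\in\K_i$.

For (ii) and (iii), note that $\Psi$ is a multiple of an isometry in each mixed
norm. Thus $V^{p,q}$ consists of the functions
\[
f=\Psi(c+\bA c),\qquad c=\chi c\in L^{p,q}(\mathcal G),
\]
and $\|f\|_{p,q}$ is equivalent to $\|c\|_{p,q}$.

(ii) The signal $\phi_*\otimes\psi_{k,0}$ vanishes off $\R\times B_{k,0}$,
which proves the first claim. Next let $c$ be given by a function $g$ on one
block whose input cells miss $\Gamma$. Then $Rf=R\Psi\bA c$. Therefore
$\|g\|_{p,q}\le C\|Rf\|_{p,q}\le C'\|Ag\|_{p,q}$, with constants independent of
the block.

(iii) Up to a fixed factor, $\|Rf\|_{p,q}$ is the norm of $c+\bA c$ restricted
to the cells that meet $\Gamma$. The $p$-th powers of this norm and of
$\|c\|_{p,q}$ split into sums over the blocks and $*$. At $*$, and on blocks
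whose input cells all meet $\Gamma$, the restriction contains $c$ itself. On
every other block it contains $Ag/16$, which controls $g$ by assumption.
Summing gives $\|c\|_{p,q}\le C\|Rf\|_{p,q}$. \done

\noindent{\bf Proof of Theorem \ref{A}}\ Only sufficiency remains. Let
$F=\Pi\setminus\Sigma$ and $M=2$. Place one copy of $A_{z,n,N}$ for every $n$,
every $N$, and every $z$ in a countable dense subset of $F$. All input cells
miss $\Z^d$. By Lemma \ref{real}, $\Z^d$ is $(p,q)$-stable exactly when these
blocks are uniformly bounded below in $L^{p,q}$. This holds for
$(p,q)\in\Sigma$ by Lemma \ref{blk}(i). It fails for $(p,q)\in F$ by Lemma
\ref{blk}(ii). \done

\noindent{\bf Proof of Theorem \ref{B}}\ Again only sufficiency remains. The
dilated kernel $K_a(X,X')=a^{d+1}K(aX,aX')$ satisfies
\[
D_{K_a}=a^dD_K,\qquad\|K_a\|_\W=\|K\|_\W,\qquad
\|\omega_\delta(K_a)\|_\W=\|\omega_{a\delta}(K)\|_\W.
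\]
Dilation also preserves finite range. So we may assume that $\inf D=1$. Let
$M=\lceil(\sup D)^{1/d}\rceil+1$. Then $\sup D<M^d\le3^d\sup D$, and
\eqref{quant} will follow from Lemma \ref{real}(i).

For $l\ge1$, give the cell $B_{k,l}$ the label $l+\{k_1\sqrt2\}$, where braces
denote the fractional part. For $1\le\theta\le M^d$, let $\Gamma_\theta$
consist of $\Z^d$ and the centers of the cells with label below $\theta$.
Orbits of an irrational rotation are equidistributed, uniformly in the starting
point. Hence $\Gamma_\theta$ has uniform density $\theta$.

Choose a countable set $\Pi_0\subset\Pi$ such that $\{(z,D(z)):z\in\Pi_0\}$ is
dense in the graph of $D$. Take all placed blocks $(A_{z,n,N},l,\iota)$ with
$z\in\Pi_0$ whose input cells all have labels below $D(z)$. This family is
countable because each $Y_A'$ is finite. Let $K$ be its kernel, and fix
$(p,q)\in\Pi$.

Suppose that $D(p,q)<\theta\le M^d$. If an input cell of a block misses
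$\Gamma_\theta$, its parameter $z$ lies in $F=\{D\ge\theta\}$. The set $F$ is
closed by upper semicontinuity. It misses $E_i(p,q)$ by the monotonicity of
$D$. For $i=1$, $D$ does not depend on its first variable, so $F$ is a union of
lines. By Lemmas \ref{blk}(i) and \ref{real}(iii), $\Gamma_\theta$ is
$(p,q)$-stable. Hence $D_K(p,q)\le D(p,q)$.

Conversely, let $\Gamma$ be any $(p,q)$-stable set. It meets every $B_{k,0}$,
so its density is at least $1$. Suppose that $1<\theta<D(p,q)$. We claim that
$\Gamma$ misses only finitely many cells with label below $\theta$. If not,
infinitely many of the missed cells have the same $l$. Given $\eta>0$, choose
$n$ and $N$ by Lemma \ref{blk}(ii). Then choose $z\in\Pi_0$ close enough to
$(p,q)$ for that lemma to apply, and with $D(z)>\theta$. As $Y_A'$ is finite,
$A_{z,n,N}$ can be placed with all its input cells among the missed cells. This
placed block belongs to our family, and its lower bound is less than $\eta$.
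For small $\eta$ this contradicts Lemma \ref{real}(ii), which proves the claim.

Thus $\Gamma$ meets all but finitely many of the cells centered on
$\Gamma_\theta$, and its density is at least $\theta$. Letting $\theta$
increase to $D(p,q)$ gives $D_K(p,q)\ge D(p,q)$. \done

\end{document}
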